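# A Short Proof of Convergence of PPO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Policy Optimization (PPO) takes many clipped minibatch steps on each batch of rollouts. Döring et al. proved a stationarity bound for this scheme by estimating clipping probabilities at iterates that depend on the batch. We show that no such estimate is needed. Either their bound already holds at every parameter, or no transition is ever clipped. In the second case, an epoch is a single gradient step with a small error. This gives a short, self-contained proof with the same hypotheses and smaller numerical constants. We also correct a variance constant in the original statement and show that the correction is necessary.

## 1 Introduction

Policy gradient methods train an agent by ascending a sampled gradient of its expected return [8, 9]. Sampling is expensive, so PPO [6] uses each batch of rollouts for several epochs of minibatch updates. Every transition is weighted by an importance ratio and is clipped when that ratio moves too far from one.

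Döring et al. [2] formalized this mechanism and proved a convergence theorem for it [2, Theorem 6.2]. The difficulty is that the clipping indicator is discontinuous and is evaluated at parameters computed from the same transitions. Their proof controls it in expectation, through fractional moments of importance ratios. This raises a question:

*How much does one need to know about clipping to prove the theorem?*

One only needs to know that it does not occur. A bounded score function makes the logarithm of every importance ratio Lipschitz in the parameter. Short cycles therefore never reach the clipping threshold. For all other cycle lengths, the claimed bound is at least the supremum of the squared gradient norm.

*Main contributions:*

- Theorem 6.1 recovers [2, Theorem 6.2] for all admissible step sizes, clipping ranges and exponents. The numerical constants 6, 12 and 42 all become 4. The complete proof, including smoothness of the objective, is in Appendices A and B.
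- The same proof covers arbitrary orderings of the buffer and PPO's asymmetric clipping. It also improves the optimization term from $C^{-1/2}$ to $C^{-2/3}$ after $C$ cycles.
- The value of $\sigma^2$ printed in [2, Lemma D.1] lacks a factor $T^2$. We prove the theorem for every valid variance constant. Appendix C, which the proof does not use, shows that the statement is false with the printed value.

## 2 Policy Gradient Basics

Consider a Markov decision process with finite state and action spaces $\mathcal S,\mathcal A$, a fixed initial distribution, horizon $T$ and discount factor $\gamma\in(0,1]$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, are strictly positive and continuously differentiable in $\theta$. Their score function is $\psi_\theta(s,a)=\nabla\log\pi_\theta(a;s)$, and $|\cdot|$ denotes the Euclidean norm. The objective is
$$J(\theta)=\mathbb E^{\pi_\theta}\Big[\sum_{t=0}^{T-1}\gamma^tR_t\Big].$$

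Let $Q_t^\theta(s,a)$ and $V_t^\theta(s)$ be the conditional expectations of $\sum_{i=t}^{T-1}\gamma^{i-t}R_i$ given $(S_t,A_t)=(s,a)$ and $S_t=s$, respectively. In terms of the advantage $\mathbb A_t^\theta=Q_t^\theta-V_t^\theta$, the policy gradient theorem reads
$$\nabla J(\theta)=\sum_{t=0}^{T-1}\gamma^t\,\mathbb E^{\pi_\theta}\big[\psi_\theta(S_t,A_t)\,\mathbb A_t^\theta(S_t,A_t)\big].\tag{1}$$
A rollout with advantage estimates $\hat{\mathbb A}_t$ thus provides the gradient estimate
$$Z=\sum_{t=0}^{T-1}\gamma^t\,\psi_\theta(S_t,A_t)\,\hat{\mathbb A}_t .$$

## 3 Related Work

The algorithm and the target theorem are those of Döring et al. [2]. We keep three ideas from their proof: bounding the drift within a cycle, comparing each sampled gradient with its value at the cycle start, and applying the ascent inequality once per epoch. The last comes from the theory of shuffling methods [4, 5]. Smoothness of $J$ is well known [10, 11], and our proof of it is a standard likelihood-ratio computation.

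Jin, Li and Wang [3] proved stationary-point convergence of PPO-Clip in a different sampling model. Su et al. [7] allow a learned critic, assuming a KL budget and action probabilities bounded away from zero. The closest later work is by Dai, Liu and Wen [1], who treat reshuffling for regularized tabular softmax policies. Their Lemma 10 already bounds the change of a clipped sample gradient pathwise and linearly in the distance from the cycle start. That estimate holds across the clipping boundary and is combined with exit times and concentration inequalities. These three papers prove different statements from the one considered here.

It is also a familiar observation that sufficiently small steps leave clipping inactive; see, for instance, [12, Appendix A.1]. What we add is that this regime contains every nontrivial case of the theorem in [2]. This removes the Markov, Hölder and inverse-probability estimates of [2, Lemma D.6]. It also reduces the two decompositions in [2, Lemmas D.9 and D.10] to one triangle inequality.

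We work under the hypotheses of [2].

**Assumption 3.1.** For all $\theta,\theta',s,a,t$:

- Bounded rewards: $|R_t|\le R_*$.
- Bounded score: $|\psi_\theta(s,a)|\le\Pi_*$.
- Lipschitz score: $|\psi_\theta(s,a)-\psi_{\theta'}(s,a)|\le L_s|\theta-\theta'|$.
- Bounded advantage estimates with bias $\delta$: $|\hat{\mathbb A}_t|\le A_*$ and
$$\mathbb E^{\pi_\theta}\Big[\big|\mathbb E^{\pi_\theta}[\hat{\mathbb A}_t\mid S_t,A_t]-\mathbb A_t^\theta(S_t,A_t)\big|^2\Big]\le\delta^2.$$

## 4 Rethinking the Clipping

We first recall [2, Algorithm 1]. Fix a step size $\eta>0$ and a clipping range $\epsilon>0$. Cycle $c=0,\dots,C-1$ starts at a parameter $\theta_c$ and samples $n$ rollouts from $\pi_{\theta_c}$. As in [2], the rollouts together with their advantage estimates are i.i.d. given the past. They form a buffer of $N=nT$ transitions $(s^i,a^i,t^i,\hat{\mathbb A}^i)$. Transition $i$ contributes
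$$g_i(\theta)=T\gamma^{t^i}\hat{\mathbb A}^i\,r_i(\theta)\,\mathbf 1_{\{|r_i(\theta)-1|\le\epsilon\}}\,\psi_\theta(s^i,a^i),\qquad r_i(\theta)=\frac{\pi_\theta(a^i;s^i)}{\pi_{\theta_c}(a^i;s^i)}.\tag{2}$$

In each epoch $e=0,\dots,K-1$, the buffer is shuffled and partitioned into $m=N/B$ minibatches $\mathcal B_0,\dots,\mathcal B_{m-1}$ of size $B$. The updates are
$$\theta_{c,e,k+1}=\theta_{c,e,k}+\frac\eta B\sum_{i\in\mathcal B_k}g_i(\theta_{c,e,k}),\qquad k=0,\dots,m-1,$$
where $\theta_{c,0,0}=\theta_c$, $\theta_{c,e+1,0}=\theta_{c,e,m}$ and $\theta_{c+1}=\theta_{c,K,0}$.

We use the constants of [2, Appendix D],
$$B_1=TA_*L_s,\qquad M=B_2=B_3=TA_*\Pi_*,\qquad G=(1+\epsilon)M,$$
and abbreviate
$$D=\eta KmG,\qquad \rho=2\Pi_*D.$$

The next statement is deterministic, so the dependence between iterates and buffer plays no role in it.

**Lemma 4.1 (Short cycles are never clipped).** *Suppose Assumption 3.1 holds and $\rho\le\min(1,\epsilon)$. Then every iterate $\theta$ of cycle $c$ and every transition $i$ satisfy*
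$$|\theta-\theta_c|\le D,\qquad |r_i(\theta)-1|<\epsilon,\qquad |g_i(\theta)-g_i(\theta_c)|\le B_1D+M\rho .$$

The proof is in Appendix B.1.

## 5 Convergence for Short Cycles

Three more constants enter the bounds.

- The initial gap is $\Delta_0=\sup_\theta J(\theta)-J(\theta_0)$.
- The constant $L$ is any Lipschitz constant of $\nabla J$. By Proposition A.1 one may take
$$L=R_*\sum_{t=0}^{T-1}\gamma^t\big((t+1)L_s+(t+1)^2\Pi_*^2\big).\tag{3}$$
This is the constant of [2, Proposition B.5], with powers of $\gamma$ collected.
- The constant $\sigma^2$ is any uniform upper bound on $T\,\mathbb E|Z-\mathbb EZ|^2$. Equivalently, $\sigma^2/N$ bounds the variance of the mean of $n$ independent copies of $Z$. With $H=\sum_{t<T}\gamma^t$ we have $|Z|\le H\Pi_*A_*$, so one may always take
$$\sigma^2=TH^2\Pi_*^2A_*^2.\tag{4}$$

We bound the average
$$\Gamma=\frac1{CK}\sum_{c=0}^{C-1}\sum_{e=0}^{K-1}\mathbb E\big[|\nabla J(\theta_{c,e,0})|^2\big].$$

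**Theorem 5.1 (Convergence for short cycles).** *Suppose Assumption 3.1 holds, $\eta mL\le1$ and $\rho\le\min(1,\epsilon)$. Then*
$$\Gamma\le\frac{2\Delta_0}{\eta CKm}+4\Big((B_1^2+L^2)D^2+M^2\rho^2+\frac{\sigma^2}N+T^2\Pi_*^2\delta^2\Big).$$

The proof is in Appendix B.2. Both $D$ and $\rho$ are proportional to $\eta Km$. The choice $\eta Km=C^{-1/3}$ therefore meets the hypotheses for large $C$ and gives
$$\Gamma\le O(C^{-2/3})+\frac{4\sigma^2}N+4T^2\Pi_*^2\delta^2.$$
In [2], the exponent $2/3$ is obtained for exact gradients, and $1/2$ for sampled ones.

## 6 All Cycle Lengths: Convergence of PPO

We now drop the restriction on $\rho$. For $p,q\in(0,1)$ put
$$X=\epsilon^{2(1-p)}\big(|\mathcal A|\Pi_*D\big)^{2p}+\Big(\frac{|\mathcal A|\Pi_*D}{\epsilon}\Big)^q .$$

**Theorem 6.1 (Convergence of PPO).** *Suppose Assumption 3.1 holds and $\eta mL\le1$. Then, for all $p,q\in(0,1)$,*
$$\Gamma\le\frac{2\Delta_0}{\eta CKm}+4\Big((B_1^2+L^2)D^2+M^2X+\frac{\sigma^2}N+T^2\Pi_*^2\delta^2\Big).\tag{5}$$
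*In particular, the bound of [2, Theorems 6.2 and D.11] holds:*
$$\begin{aligned}
\min_{c,e}\mathbb E\big[|\nabla J(\theta_{c,e,0})|^2\big]\le\Gamma
&\le\frac{2\Delta_0}{\eta CKm}+6\eta^2(7B_1^2+L^2)K^2m^2G^2\\
&\quad+42B_2^2\,\epsilon^{2(1-p)}\big(\eta|\mathcal A|\Pi_*KmG\big)^{2p}\\
&\quad+\frac{42B_3^2\big(\eta|\mathcal A|\Pi_*KmG\big)^q}{\epsilon^q}+\frac{12\sigma^2}N+12T^2\Pi_*^2\delta^2 .
\end{aligned}\tag{6}$$

The proof in Appendix B.3 has two cases. If $X\ge1$, the bound holds at every parameter. If $X<1$, Theorem 5.1 applies.

*Remark 6.2 (Orderings and clipping rules).* The proof uses only that the minibatches partition the buffer, so their order may be arbitrary. One may also replace (2) by any rule that agrees with it when $|r_i-1|<\epsilon$. Indeed, for $\rho\le\min(1,\epsilon)$, Lemma 4.1 and induction over the updates show that the iterates are unchanged, and the case $X\ge1$ does not involve the algorithm. Theorem 6.1 therefore also holds with the asymmetric clipping of [6], or with no clipping.

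*Remark 6.3 (The variance constant).* Lemma D.1 of [2] gives the value $\sigma^2=H^2\Pi_*^2A_*^2/T$. In its proof, the factor $T$ from (2) appears inside a variance and is missing from the next display. Restoring it yields exactly (4). Theorem 6.1 covers the printed value whenever that value is a valid variance bound. In general, (6) is false with the printed value, by Proposition C.1.

## 7 Conclusion and Future Work

The convergence theorem of [2] follows from a deterministic drift bound, one bias–variance identity and the ascent inequality. The proof also shows a limitation of the theorem: whenever its bound is informative, clipped and unclipped PPO produce the same iterates. Explaining a benefit of clipping will require results for longer cycles or unbounded scores.

## References

[1] Q. Dai, Y. Liu, Z. Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.

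[2] L. Döring, D. Schmidt, M. Melcher, S. Kassing, B. Wille, T. Aach, S. Weissmann. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386, 2026. Also listed as *Towards Convergence of PPO: An Approximate Ascent Approach*. All numbering and comments here refer to the February 2026 text.

[3] R. Jin, S. Li, B. Wang. On stationary point convergence of PPO-Clip. ICLR, 2024.

[4] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

[5] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. arXiv:2002.08246, 2020.

[6] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[7] J. Su, M. Liu, Y. Zhang, C. Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273, 2026.

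[8] R. S. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NIPS, 1999.

[9] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning 8, 229–256, 1992.

[10] R. Yuan, R. M. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

[11] K. Zhang, A. Koppel, H. Zhu, T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. SIAM J. Control Optim. 58, 3586–3612, 2020.

[12] Z. Zhang et al. Train less, learn more: Adaptive efficient rollout optimization for group-based reinforcement learning. arXiv:2602.14338, 2026.

## A Properties of the parametrized value function

The two results of this appendix are standard facts about policy gradients. We prove them for completeness, under Assumption 3.1.

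**Proposition A.1 (Gradient and smoothness).** *Formula (1) holds, and $\nabla J$ is Lipschitz with the constant (3).*

*Proof.* Fix $t$. The probability $P_\theta(\tau)$ of a path $\tau=(s_0,a_0,\dots,s_t,a_t)$ is $\prod_{i\le t}\pi_\theta(a_i;s_i)$ times a factor that does not depend on $\theta$. Hence $\nabla P_\theta=P_\theta\Psi_\theta$, where $\Psi_\theta=\sum_{i\le t}\psi_\theta(s_i,a_i)$. In particular, $\sum_\tau|\nabla P_\theta|\le(t+1)\Pi_*$. Integrating along a segment gives $\sum_\tau|P_\theta-P_{\theta'}|\le(t+1)\Pi_*|\theta-\theta'|$. Therefore
$$\begin{aligned}\sum_\tau|\nabla P_\theta-\nabla P_{\theta'}|&\le\sum_\tau P_\theta|\Psi_\theta-\Psi_{\theta'}|+\sum_\tau|P_\theta-P_{\theta'}|\,|\Psi_{\theta'}|\\&\le\big((t+1)L_s+(t+1)^2\Pi_*^2\big)|\theta-\theta'|.\end{aligned}$$
Now $\mathbb E^{\pi_\theta}[R_t]=\sum_\tau P_\theta(\tau)\bar R(s_t,a_t)$, where the mean reward satisfies $|\bar R|\le R_*$. Multiplying the last display by $\gamma^tR_*$ and summing over $t$ gives the constant (3).

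The same representation of $\mathbb E^{\pi_\theta}[R_t]$ yields
$$\nabla J(\theta)=\sum_{0\le i\le t<T}\gamma^t\,\mathbb E^{\pi_\theta}[\psi_\theta(S_i,A_i)R_t]=\sum_{i<T}\gamma^i\,\mathbb E^{\pi_\theta}[\psi_\theta(S_i,A_i)Q_i^\theta(S_i,A_i)].$$
Subtracting $V_i^\theta(S_i)$ from $Q_i^\theta$ changes nothing, because $\sum_a\pi_\theta(a;s)\psi_\theta(s,a)=\nabla1=0$. This proves (1). ∎

**Lemma A.2 (On-policy estimate).** *For every $\theta$, the mean $\bar Z$ of $n$ independent copies of $Z$ under $\pi_\theta$ satisfies*
$$\mathbb E|\bar Z-\nabla J(\theta)|^2\le\frac{\sigma^2}N+T^2\Pi_*^2\delta^2.$$
*Moreover, $|\nabla J(\theta)|\le M+T\Pi_*\delta$.*

*Proof.* Condition the $t$-th summand of $Z$ on $(S_t,A_t)$ and compare with (1). The Cauchy–Schwarz inequality gives $|\mathbb EZ-\nabla J(\theta)|\le T\Pi_*\delta$. The first claim follows because mean squared error is variance plus squared bias. The second follows from $|Z|\le M$. ∎

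## B Convergence Proofs

### B.1 Proof of the pathwise estimate, Lemma 4.1

The indicator in (2) ensures $|g_i|\le G$ at every parameter. A cycle has $Km$ steps, each of length at most $\eta G$, so $|\theta-\theta_c|\le D$. Since $\log\pi_\theta(a;s)$ is $\Pi_*$-Lipschitz in $\theta$, we get $|\log r_i(\theta)|\le\Pi_*D=\rho/2$. As $\rho\le\min(1,\epsilon)$,
$$|r_i(\theta)-1|\le \exp(\rho/2)-1\le\tfrac23\rho<\epsilon .$$
The indicator therefore equals one. Evaluating the scores at $(s^i,a^i)$, we obtain
$$\begin{aligned}|g_i(\theta)-g_i(\theta_c)|&\le TA_*\big|(\psi_\theta-\psi_{\theta_c})+(r_i(\theta)-1)\psi_\theta\big|\\&\le TA_*(L_sD+\rho\Pi_*)=B_1D+M\rho.\qquad\blacksquare\end{aligned}$$

### B.2 Proof for short cycles, Theorem 5.1

Fix an epoch, and write $x=\theta_{c,e,0}$ and $\alpha=\eta m$. The epoch moves $x$ to $x+\alpha v$, where
$$v=\frac1N\sum_{k=0}^{m-1}\sum_{i\in\mathcal B_k}g_i(\theta_{c,e,k}).$$
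Every transition occurs exactly once in this sum. Replacing each $\theta_{c,e,k}$ by $\theta_c$ thus turns $v$ into the mean $\bar Z_c$ of $Z$ over the $n$ rollouts of the cycle. Lemma 4.1 and smoothness give, pathwise,
$$|v-\nabla J(x)|\le B_1D+M\rho+|\bar Z_c-\nabla J(\theta_c)|+LD .$$
Square this, and apply Lemma A.2 conditionally on the past at the start of the cycle:
$$\mathbb E|v-\nabla J(x)|^2\le4\Big((B_1^2+L^2)D^2+M^2\rho^2+\frac{\sigma^2}N+T^2\Pi_*^2\delta^2\Big).\tag{7}$$

Smoothness and $\alpha L\le1$ also give
$$J(x+\alpha v)-J(x)\ge\alpha\langle\nabla J(x),v\rangle-\frac\alpha2|v|^2=\frac\alpha2\Big(|\nabla J(x)|^2-|v-\nabla J(x)|^2\Big).$$
Summed over all $CK$ epochs, the left side telescopes to at most $\Delta_0$. Take expectations, divide by $\alpha CK/2$ and insert (7). ∎

### B.3 Proof of the general case, Theorem 6.1

If $|\mathcal A|=1$, then $J$ is constant and there is nothing to prove. Let $|\mathcal A|\ge2$, so that
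$$X\ge\epsilon^{2(1-p)}\rho^{2p}+(\rho/\epsilon)^q.\tag{8}$$

*Case $X\ge1$.* Lemma A.2 gives $|\nabla J(\theta)|^2\le2M^2X+2T^2\Pi_*^2\delta^2$ for every $\theta$, which implies (5).

*Case $X<1$.* The second summand in (8) forces $\rho<\epsilon$. The first then gives $\rho^2\le\epsilon^{2(1-p)}\rho^{2p}\le X<1$. Thus Theorem 5.1 applies, and $\rho^2\le X$ turns its conclusion into (5).

Substituting $D=\eta KmG$ and enlarging the numerical constants gives (6). ∎

## C A Toy Model: The Variance Constant

This appendix serves only to justify Remark 6.3.

**Proposition C.1.** *Fix $\epsilon>0$ and $p,q\in(0,1)$. There is an instance satisfying Assumption 3.1, with $\gamma<1$, $L$ as in (3) and $\eta mL<1$, in which the minimum in (6) exceeds the right side of (6) evaluated at $\sigma^2=H^2\Pi_*^2A_*^2/T$.*

*Proof.* We choose $T=2\ell$ large, then $0<\beta\le\min(1/10,1/T)$ small, and finally $C$ large. Implied constants do not depend on these three choices. Put $\gamma=1-1/T$, so that $\gamma^t\ge1/4$ for $t\le T$.

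*The instance.* Actions are pairs $(a,b)\in\{\pm1\}^2$. In every state, the policy is
$$\pi_\theta(a,b)=\tfrac14(1+\beta a\cos\theta+\beta b\sin\theta),\qquad\theta\in\mathbb R.$$
Differentiation shows that $\Pi_*=L_s=2\beta$ are admissible. The state records the time and the running sum of the first $\ell$ components $a_t$. The reward is $0$ for $t<\ell$ and $\operatorname{sign}(a_0+\dots+a_{\ell-1})$ for $t\ge\ell$. Thus $R_*=1$, and $|\mathbb A_t^\theta|\le T$ along every rollout.

For each rollout draw one independent fair sign $\xi$, and set
$$\hat{\mathbb A}_t=\mathbb A_t^\theta(S_t,A_t)+\xi T\operatorname{sign}\psi_\theta(S_t,A_t).$$
Assumption 3.1 then holds with $A_*=2T$ and $\delta=0$. Take $n=K=m=1$, $\eta=1/(\beta T^3)$ and an initial parameter with $\sin\theta_0=1$.

*The right side of (6).* The constants $L,B_1,M,G$ are $O(\beta T^2)$, so $\eta L$ and $D$ are $O(1/T)$. The printed variance constant gives $\sigma^2/N\le16\beta^2T^2$. Since $\Pi_*D=O(\beta/T)$, we have $X\le T^{-2}$ for small $\beta$. For large $C$, the right side of (6) is therefore $O(\beta^2T^2)$.

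*The gradient.* The $a_t$ are independent signs with mean $\beta\cos\theta$. Hence
$$J(\theta)=\phi(\beta\cos\theta)\sum_{t=\ell}^{T-1}\gamma^t,\qquad\phi(z)=2^{-\ell}\sum_{a\in\{\pm1\}^\ell}\operatorname{sign}\Big(\sum_ia_i\Big)\prod_i(1+za_i).$$
The derivative $\phi'(0)$ is the mean absolute value of a simple random walk after $\ell$ steps, which is of order $\sqrt T$. For small $\beta$ it follows that
$$J'(\theta)=-\kappa(\theta)\sin\theta,\qquad\kappa(\theta)\asymp\beta T^{3/2}\ \text{ uniformly in }\theta.\tag{9}$$

*The iterates.* Given $\theta_c=\theta$, the next increment is $Y=\eta Z$. The coefficient of $\xi$ in $Z$ is $T\sum_t\gamma^t|\psi_\theta(S_t,A_t)|$. Its mean is at least $\beta T^2/8$, because
$$\mathbb E|\psi_\theta(S_t,A_t)|=\beta\max(|\sin\theta|,|\cos\theta|)\ge\beta/2.$$
Consequently,
$$\mathbb EY=-\eta\kappa(\theta)\sin\theta,\qquad|Y|\le\frac4T,\qquad\mathbb EY^2\ge\frac1{64T^2}.$$
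Taylor's theorem gives
$$\sin^2(\theta+Y)\ge\sin^2\theta+2Y\sin\theta\cos\theta+Y^2(1-2\sin^2\theta)-|Y|^3 .$$
Here $\eta\kappa=O(T^{-3/2})$, and $|Y|^3\le Y^2/2$ for $T\ge8$. Taking expectations, $u_c=\mathbb E\sin^2\theta_c$ satisfies
$$u_{c+1}\ge(1-\lambda T^{-3/2})\,u_c+\frac1{128T^2}$$
with an absolute constant $\lambda\ge1$. Take $T^{3/2}\ge\lambda$. Since $u_0=1$, induction gives $u_c\ge T^{-1/2}/(128\lambda)$ for every $c$.

By (9), $\min_c\mathbb E[J'(\theta_c)^2]$ is at least a positive constant times $\beta^2T^{5/2}$. For large $T$, this exceeds the right side of (6), which is $O(\beta^2T^2)$. ∎
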